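# How Fast Do Leaky Bins Recover?

Claude

*Autonomous unpublished manuscript*

### $d$ Choices versus a Central Scheduler

**Abstract.** In the leaky bins process of Berenbrink et al., each of $n$ bins deletes one ball per round, and a batch of $\lambda n$ balls (in expectation) is then allocated in parallel by Greedy[$d$]. Started empty, Greedy[2] has maximum load $O(\ell)$ w.h.p., where $\ell=\ln\frac n{1-\lambda}$. We ask how much time the lack of a central scheduler costs when the process starts with an arbitrary backlog.

Let $d\ge2$ be constant and $\lambda=\lambda(n)\in[1/4,1)$. For every start $x$ and every round, we give the maximum load (w.h.p.) by an explicit formula, up to $O(\sqrt{\ell\max x}+\ell)$. No assignment of the balls to their sampled bins beats this formula by more than that error, even offline. If a scheduler that may send new balls *anywhere* reaches maximum load $b$ in $t$ rounds, then for any $\delta\in(0,1]$, Greedy[2] reaches $O((b+\ell)/\delta)$ in $\lceil(4/3+\delta)t\rceil$ rounds. The constant $4/3$ is tight.

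Suppose in addition that ties are broken by a common ranking and that $1-\lambda\ge e^{-n^{1/5}}$. Then the sorted load vector mixes at an explicit time $T(x)$, with cutoff whenever $T(x)\gg\ell/(1-\lambda)$. From any start of maximum load $O(\ell)$ it mixes in $O(\ell/(1-\lambda))$ rounds.

## 1 Introduction

Randomized load balancing replaces a central dispatcher by a local rule: each request looks at a few servers and picks the least loaded one. Berenbrink, Friedetzky, Kling, Mallmann-Trenn, Nagel, and Wastell [4] studied this rule when requests arrive in parallel batches and every server completes one request per round. For two choices and $\lambda\in[1/4,1)$, they proved positive recurrence. They also proved that, from an empty start, the maximum load in any given round is $O(\ell)$ with high probability (w.h.p.), where $\ell=\ln\frac n{1-\lambda}$.

They set the recovery time aside, since an exponential backlog cannot be cleared in polynomial time. But a central scheduler cannot clear it in polynomial time either. This suggests comparing the two start by start. *How much longer does Greedy[$d$] take to recover than the best scheduler?* It could lose time because its balls see only $d$ bins, and because they do not see each other.

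The answer depends on one count. Any $k$ bins delete at most $k$ balls per round, and they must accept every ball whose samples all lie among them. So they drain at rate at most
$$V_k:=k-\lambda n(k/n)^d .$$
Let $S_k(x)$ be the total load of the $k$ fullest bins of $x$, and define
$$M(x,t):=\max_{1\le k\le n}\frac{(S_k(x)-tV_k)^+}{k},\qquad T(x):=\max_{1\le k\le n}\frac{S_k(x)}{V_k}.$$
For constant $d\ge2$, any $\lambda=\lambda(n)\in[1/4,1)$, and any start $x$, we prove the following.

**Maximum load.** In any given round $t$, the maximum load is w.h.p. $M(x,t)\pm O(\sqrt{\ell\max x}+\ell)$. The lower bound holds even if the balls coordinate and know the future, provided each joins one of its samples. For $x=0$ and $d=2$ we get back the bound of [4].

**Competitive ratio.** A central scheduler may use any bin. Against it, Greedy[$d$] loses the factor
$$\rho:=\frac1{1-\lambda(1-\lambda)^{d-1}}$$
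in time, up to $1+O(\delta)$, if the target load $b$ is relaxed to $O((b+\ell)/\delta)$. This factor is tight for constant $\lambda$. For $d=2$ it peaks at $4/3$ when $\lambda=1/2$, and it tends to $1$ as $\lambda\to1$. In contrast, under Greedy[1] a single overloaded bin drains at rate $1-\lambda$ instead of $1$.

**Mixing.** Assume also that $1-\lambda\ge e^{-n^{1/5}}$, and that the balls of a round break ties by a common ranking, as in the analysis of [4]. Then the total variation distance of the sorted load vector to its stationary law falls from $1-1/n$ to $1/n$ at time
$$T(x)\pm O\Big(\sqrt{T(x)\ell/(1-\lambda)}+\ell/(1-\lambda)\Big).$$
We do not prove this for independent tie-breaking.

### 1.1 Related Work

**Leaky bins and batches.** The closest work is [4], which states no recovery or mixing time. A variant with bounded buffers is studied in [3]. Los and Sauerwald [12] study the gap of batched allocation without deletions.

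**Closed systems.** In the repeated balls-into-bins process, deleted balls are thrown again with one choice. With $n$ balls it recovers in $O(n)$ rounds [2]. With $m\ge n$ balls it reaches maximum load $O(\frac mn\log m)$ in $O(m^2/n)$ rounds [13]. Cancrini and Posta [7] bound its mixing time in terms of the initial maximum load. Merle and Salez [17] prove cutoff, at a time that depends on the start, for the mean-field zero-range process.

**Queuing processes.** The supermarket model has sequential arrivals, current load information, and exponential service times. For fixed $\lambda$, Luczak and McDiarmid [14] show that it mixes in time $O(\log n)$ from starts with $O(n)$ customers and logarithmic queues. Brightwell and Luczak [6] treat certain regimes with $\lambda\to1$ and $d\to\infty$. Their mixing bounds contain the initial total load and maximum load with large constant factors. Our bounds have the exact leading constant and allow $\lambda\to1$ at fixed $d$.

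**Fluid limits.** Counting the arrivals forced into a set of servers is standard in stability theory [8]. Alanyali and Hajek [1] prove that least-load routing is optimal in the fluid limit of a different model. The function $M$ has the form of the convex hull formula for sticky particles [5], which also describes small-noise limits of rank-based diffusions [10]. These limit theorems do not give errors that are uniform in $n$, $\lambda$, $x$, and $t$.

**Borrowed techniques.** Our smoothness potential is a variant of that of Peres, Talwar, and Wieder [18]. Looking back to the last empty bin with a weighted union bound is an idea from [4]. From [14] we take the tracking of one surplus ball, and the use of a non-expansive coupling to obtain concentration.

### 1.2 Model & Preliminaries

There are $n$ bins and $n$ generators. In each round, every non-empty bin first deletes one ball. Each generator then independently creates a ball with probability $\lambda$, and otherwise *fails*. Each ball samples $d$ bins independently and uniformly. Under Greedy[$d$] it joins a least loaded sample, not counting the balls of the current round. We allow any tie-breaking rule under which the outcomes of the $n$ generators are i.i.d. given the past. Balls never move once placed.

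**Notation.** Throughout, $d\ge2$ is constant, $\lambda\in[1/4,1)$, $\varepsilon:=1-\lambda$, and $\ell=\ln(n/\varepsilon)$. All constants depend only on $d$, and $n$ is sufficiently large in terms of $d$. The load vector after round $t$ is $X(t)$, with $X(0)=x$.

For $z\in\mathbb R^n$, let $\bar z$ be its average, $S_k(z)$ the sum of its $k$ largest entries, and $\operatorname{gap}(z):=\max z-\min z$. Inequalities, positive parts, and addition of scalars act entrywise. Put
$$p_i:=(i/n)^d-((i-1)/n)^d,\qquad v_i:=1-\lambda np_i .$$
Then $d(\frac{i-1}n)^{d-1}\le np_i\le d(\frac in)^{d-1}$. Moreover, $v$ is decreasing, $S_k(v)=V_k\ge\varepsilon k$, and $V_n=\varepsilon n$. It follows that
$$T(x)\le(\max x)/\varepsilon\qquad\text{and}\qquad M(x,t)\ge\varepsilon\,(T(x)-t).\tag{1}$$
The function $M(x,\cdot)$ is convex and non-increasing. It starts at $\max x$ and vanishes from $T(x)$ on.

**Majorization.** We write $y\prec z$ if $S_k(y)\le S_k(z)$ for all $k$, with equality for $k=n$. Equivalently, $y$ is a convex combination of permutations of $z$ [15]. Hence $y\prec z$ implies $\min y\ge\min z$, and $\Phi(y)\le\Phi(z)$ for every symmetric convex $\Phi$. Moving a small amount from a larger entry of $z$ to a strictly smaller one gives a vector $y\prec z$.

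## 2 Recovering from a Backlog

We first determine the maximum load over time.

**Theorem 2.1 (Maximum Load).** *There is a constant $C$ such that the following holds for every start $x$ and every $\delta\in(0,1/2]$.*

*(a) For any given round $t$, with probability at least $1-n^{-2}$, Greedy[$d$] satisfies*
$$\max X(t)\le M(x,(1-\delta)t)+C\ell/\delta .$$

*(b) With probability at least $1-n^{-2}$, every assignment of the balls to their sampled bins satisfies, for all $t$,*
$$\max X(t)\ge M(x,(1+\delta)t)-C\ell/\delta .$$

By convexity, $|M(x,(1\pm\delta)t)-M(x,t)|\le\delta\max x$. Optimizing $\delta$ gives the error $O(\sqrt{\ell\max x}+\ell)$ stated in Section 1.

Let $B:=2C$, and call a configuration *legitimate* if its maximum load is at most $B\ell$. Define
$$\Delta(x):=\sqrt{T(x)\ell/\varepsilon}+\ell/\varepsilon .$$

**Theorem 2.2 (Recovery Time).** *There is a constant $C'$ such that Greedy[$d$] satisfies the following for every start $x$. With probability at least $1-n^{-2}$, no $X(t)$ with $t\le T(x)-C'\Delta(x)$ is legitimate. For any given $t\ge T(x)+C'\Delta(x)$, $X(t)$ is legitimate with probability at least $1-2n^{-2}$.*

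A *central scheduler* knows all future arrivals and may place each new ball in any bin.

**Theorem 2.3 (Competitive Ratio).** *Let $\rho=1/(1-\lambda\varepsilon^{d-1})$.*

*(a) Suppose that a central scheduler started from $x$ has maximum load at most $b$ after round $t$, with probability greater than $1/2$. Let $\delta\in(0,1/2]$ and fix a round $t'\ge\rho t/(1-\delta)^2$. With probability at least $1-n^{-2}$, Greedy[$d$] started from $x$ satisfies $\max X(t')\le(b+1+C\ell)/\delta$.*

*(b) For constant $\lambda$ there is a start from which, w.h.p., a central scheduler has maximum load at most $1$ after round $n$, while every assignment to sampled bins has maximum load at least $\sqrt n$ until round $(\rho-o(1))n$.*

**Analysis Overview.** The main task is Theorem 2.1(a). The loads may be far from balanced during the whole recovery, so their smoothness potential need not be small. We instead treat the backlog as a *debt* $y$, which is paid in instalments into an *account* $z$ that starts at zero. Debt may be shifted between bins. This lets us keep $z$ in the same order as the true loads, so that Greedy[$d$] also balances $z$. The instalments use a $1-\delta$ share of the drift, and the remaining share keeps $z$ small.

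### 2.1 Lower Bound – Proof of Theorem 2.1(b)

Fix $k$ and put $u=k/n$ and $q=\lambda u^d$. Let $F(t)$ count the balls of the first $t$ rounds whose samples all lie in the $k$ initially fullest bins. Under every assignment, these bins hold at least
$$S_k(x)-kt+F(t)=S_k(x)-tV_k-(ntq-F(t))$$
balls after round $t$.

The variable $F(t)$ is a sum of $nt$ independent Bernoulli variables $\xi$ with mean $q$. Since $d\ge2$, we have $q\ge(\lambda u^{d-1})^2$. Hence
$$q(1-q)\le2u(1-\lambda u^{d-1})=2V_k/n .$$
For $\beta=\delta/2$ this gives $\mathbb E e^{\beta(q-\xi)}\le1+\beta^2q(1-q)\le e^{\beta\delta V_k/n}$. So $\exp(\beta(ntq-F(t)-\delta tV_k))$ is a supermartingale. By Theorem A.1, with probability at least $1-n^{-3}$,
$$ntq-F(t)\le\delta tV_k+6\ln(n)/\delta\quad\text{for all }t.$$
Divide the resulting load bound by $k$ and take a union bound over $k$. ∎

### 2.2 Keeping the Account Smooth

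Call $z\in\mathbb R^n$ *aligned with* $w$ if $w_i\ge w_j$ implies $z_i\ge z_j$. For $\delta\in(0,1]$ define
$$\alpha:=\frac{\delta}{80d^2},\qquad\gamma:=\frac{\alpha\delta}{16},\qquad\Phi(z):=\frac1{n^2}\sum_{i,j}e^{\alpha(z_i-z_j)}=\frac1{n^2}\sum_{i,j}\cosh(\alpha(z_i-z_j)).$$
The potential $\Phi$ is symmetric and convex. It satisfies $\Phi((z-1)^+)\le\Phi(z)$ and $\operatorname{gap}(z)\le\alpha^{-1}\ln(n^2\Phi(z))$.

**Lemma 2.4 (Smoothness).** *Let $w$ be the load vector after the deletions of a round, and let $A_i$ be the number of balls that bin $i$ then receives. If $z$ is aligned with $w$ and $r\prec(1-\delta)v$, then*
$$\mathbb E\,\Phi(z+r+A)\le(1-\gamma)\Phi(z)+4\gamma .$$

*Proof.* Number the bins so that $w$ is non-increasing. Let $q_i\le d/n$ be the probability that a ball joins bin $i$, and put $\mu_i=\lambda nq_i+r_i$. Then $|\mu_i-\mu_j|\le2d$. For $i\ne j$, using $e^y\le1+y+y^2$ for $|y|\le1$,
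$$\begin{aligned}\mathbb E e^{\alpha(r_i+A_i-r_j-A_j)}&=e^{\alpha(r_i-r_j)}\big(1+\lambda q_i(e^\alpha-1)+\lambda q_j(e^{-\alpha}-1)\big)^n\\&\le e^{\alpha(\mu_i-\mu_j)+2d\alpha^2}\le1+\alpha(\mu_i-\mu_j)+10d^2\alpha^2 .\end{aligned}$$
The final bound also holds for $i=j$, and $10d^2\alpha^2=2\gamma$.

Let $\varphi_i^\pm=e^{\pm\alpha z_i}/\sum_je^{\pm\alpha z_j}$ and $c_i=\varphi_i^+-\varphi_i^-$. The $(i,j)$ term of $\Phi(z)$ equals $\Phi(z)\varphi_i^+\varphi_j^-$. Therefore
$$\mathbb E\,\Phi(z+r+A)\le\Phi(z)\Big(1+2\gamma+\alpha\sum_ic_i\mu_i\Big).\tag{2}$$
The vector $c$ is aligned with $w$ and sums to zero. Summation by parts gives
$$\sum_ic_i\mu_i=\sum_{k<n}(c_k-c_{k+1})\sum_{i\le k}(\mu_i-\bar\mu).$$

If $c_k>c_{k+1}$, then $w_k>w_{k+1}$. A ball then joins one of the first $k$ bins exactly when all its samples lie there. Thus $\sum_{i\le k}\mu_i\le(k-V_k)+(1-\delta)V_k$. Since $\bar\mu=1-\delta\varepsilon$, for such $k$ we get
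$$\sum_{i\le k}(\mu_i-\bar\mu)\le-\delta(V_k-\varepsilon k)=-\delta\lambda k\big(1-(k/n)^{d-1}\big)\le-\frac\delta4\cdot\frac{k(n-k)}n .$$
Furthermore,
$$\sum_{k<n}(c_k-c_{k+1})\frac{k(n-k)}n=\frac1{2n}\sum_{i,j}|c_i-c_j|\ge\frac12\sum_i|c_i|=1-\sum_i\min(\varphi_i^+,\varphi_i^-).$$
This is at least $1-\Phi(z)^{-1/2}$, because $\varphi_i^+\varphi_i^-=1/(n^2\Phi(z))$. Hence the right side of (2) is at most $(1-2\gamma)\Phi(z)+4\gamma\sqrt{\Phi(z)}$. The lemma follows from $4\sqrt\Phi\le\Phi+4$. ∎

The next lemma restores alignment without increasing $\Phi$.

**Lemma 2.5 (Shifting Debt).** *Let $w,y,z\in\mathbb R^n$ with $w\le y+z$. There are $y^*\prec y$ and $z^*\prec z$ such that $w\le y^*+z^*$ and $z^*$ is aligned with $w$.*

*Proof.* The pairs $(y^*,z^*)$ with $y^*\prec y$, $z^*\prec z$, and $w\le y^*+z^*$ form a non-empty compact set. Take one that minimizes $\|z^*\|_2$.

Suppose that $w_i\ge w_j$ but $z_i^*<z_j^*$. Moving a small amount from $z_j^*$ to $z_i^*$ lowers the norm and preserves $z^*\prec z$. If $y_i^*>y_j^*$, move the same amount from $y_i^*$ to $y_j^*$, so that $y^*+z^*$ is unchanged. Otherwise $y_j^*+z_j^*>y_i^*+z_i^*\ge w_j$, so the constraint at $j$ has slack. In both cases the new pair is feasible, which contradicts minimality. ∎

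### 2.3 Upper Bound – Proof of Theorem 2.1(a)

Call the given round $N$. The case $N=0$ is trivial, so let $N\ge1$. Put $b=M(x,(1-\delta)N)$. Then $S_k(x-b)\le(1-\delta)NV_k$ for all $k$.

**The debt.** Raise the smallest entries of $x-b$ to a common level until the sum equals $(1-\delta)NV_n$, and call the result $y(0)$. Then $y(0)\prec(1-\delta)Nv$. Indeed, if $k_0$ entries stay above that level, then $S_k$ is unchanged for $k\le k_0$ and affine on $[k_0,n]$, while $V_k$ is concave.

Set $z(0)=0$. For $t\le N$ we maintain
$$X(t)\le b+y(t)+z(t),\qquad y(t)\prec(1-\delta)(N-t)v,\qquad y(t)\ge-b .\tag{3}$$
Round $t+1$ is handled in three steps.

1. Let $w=(X(t)-1)^+$. Since $b+y(t)\ge0$, we have $w-b\le y(t)+(z(t)-1)^+$.
2. Lemma 2.5 gives $y^*\prec y(t)$ and $z^*\prec(z(t)-1)^+$ such that $w\le b+y^*+z^*$ and $z^*$ is aligned with $w$.
3. The instalment is $r=y^*/(N-t)\prec(1-\delta)v$. With $A$ the arrival vector, set $y(t+1)=y^*-r$ and $z(t+1)=z^*+r+A$.

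These steps preserve (3). As $y(N)=0$, it remains to show that $\max z(N)=O(\ell/\delta)$.

**The gap of $z$.** We have $\Phi(z^*)\le\Phi(z(t))$. By Lemma 2.4, the conditional expectation of $\Phi(z(t+1))$ is at most $(1-\gamma)\Phi(z(t))+4\gamma$. Since $\Phi(0)=1$, it follows that $\mathbb E\,\Phi(z(t))\le4$ for all $t$.

Split $\{0,\dots,N\}$ into blocks of $\lceil1/\gamma\rceil$ rounds, numbered $i=1,2,\dots$ backwards from $N$. The earliest block may be shorter. On a block ending at $t'$, the process $\Phi(z(t))+4\gamma(t'-t)$ is a non-negative supermartingale with initial expectation at most $8$. By Theorem A.1, $\Phi$ exceeds $n^3i^2$ in block $i$ with probability at most $8/(n^3i^2)$.

So with probability at least $1-14n^{-3}$, we have $\Phi(z(N-j))\le n^3(1+\gamma j)^2$ for all $0\le j\le N$. Using $\ln(1+\gamma j)\le\ln(1/\varepsilon)+\varepsilon\gamma j$, we obtain
$$\operatorname{gap}(z(N-j))\le5\ell/\alpha+\delta\varepsilon j/8\qquad\text{for all }0\le j\le N.\tag{4}$$

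**The average of $z$.** Let $U_j$ count the generator failures in rounds $N-j+1,\dots,N$. Since $1-e^{-\delta}\ge\delta(1-\delta/2)$, the sequence $\exp(\delta((1-\delta/2)\varepsilon nj-U_j))$ is a supermartingale in $j$. Thus, with probability at least $1-n^{-3}$,
$$U_j\ge(1-\delta/2)\varepsilon nj-3\ln(n)/\delta\qquad\text{for all }j\le N.\tag{5}$$

Assume (4) and (5). Let $N-j$ be the last time before $N$ with $\min z<1$, which exists because $z(0)=0$. After the deletion step of the next round, the average of $z$ is at most $\operatorname{gap}(z(N-j))$. Each of the $j-1$ later deletion steps lowers the average by exactly $1$, and shifting debt does not change it. The $j$ instalments add $(1-\delta)\varepsilon j$, and the arrivals add $j-U_j/n$. Hence
$$\bar z(N)\le\operatorname{gap}(z(N-j))+1+(1-\delta)\varepsilon j-U_j/n\le5\ell/\alpha+1+3\ell/\delta .$$
Together with (4) for $j=0$, this gives $\max z(N)\le10\ell/\alpha+1+3\ell/\delta=O(\ell/\delta)$. ∎

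### 2.4 Recovery Time – Proof of Theorem 2.2

Write $T=T(x)$ and let $\delta=\min\{1/2,\sqrt{\ell/(\varepsilon T)}\}$, with $\delta=1/2$ if $T=0$. Then $\delta T+\ell/(\delta\varepsilon)=O(\Delta(x))$.

On the event of Theorem 2.1(b), inequality (1) gives $\max X(t)>C\ell/\delta\ge B\ell$ for all $t<(1-\delta)T-2C\ell/(\delta\varepsilon)$. This is the first statement.

For the second, apply Theorem 2.1(a) at round $\lceil T/(1-\delta)\rceil\le(1+2\delta)T+1$. With probability at least $1-n^{-2}$, the configuration $x'$ at that time has $\max x'\le C\ell/\delta$. By (1), $T(x')\le C\ell/(\delta\varepsilon)$. Now apply Theorem 2.1(a) to the start $x'$ with parameter $1/2$. Any given round at least $2C\ell/(\delta\varepsilon)$ rounds later is legitimate with conditional probability at least $1-n^{-2}$. ∎

### 2.5 Competitive Ratio – Proof of Theorem 2.3

(a) A bin loses at most one ball per round, so $\max x\le t+b$. The total load after round $t$ is at least $S_n(x)-U$, where $U\sim\mathrm{Bin}(nt,\varepsilon)$ counts the generator failures. By Theorem A.4, $U\le\varepsilon nt+1$ with probability at least $1/2$. This event intersects the scheduler's success event, so $S_n(x)\le nb+\varepsilon nt+1$. With $u=k/n$ we get
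$$S_k(x)/k\le\min\{t+b,\ (\varepsilon t+b+1)/u\}.\tag{6}$$
We also have
$$\min\{1,\varepsilon/u\}\le\rho\,(1-\lambda u^{d-1})=\rho V_k/k.\tag{7}$$
For $u\le\varepsilon$, this holds by monotonicity. For $u\in[\varepsilon,1]$, it holds because the concave function $u-\lambda u^d$ takes the values $\varepsilon/\rho$ and $\varepsilon$ at the two endpoints.

Let $s=(1-\delta)t'\ge\rho t/(1-\delta)$. If $u\le\delta$, then $sV_k/k\ge s(1-\delta)\ge t$, so $(S_k(x)-sV_k)/k\le b$. If $u>\delta$, then (6) and (7) give $(S_k(x)-sV_k)/k\le(b+1)/\delta$. Hence $M(x,s)\le(b+1)/\delta$, and Theorem 2.1(a) applies.

(b) Give $k=\lfloor\varepsilon n-n^{2/3}\rfloor$ bins load $n$ and leave the rest empty. By Hoeffding's inequality, w.h.p. each of the first $n$ rounds creates at most $n-k$ balls. The scheduler sends them to distinct, initially empty bins. It then has maximum load at most $1$ after round $n$.

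On the other hand, $T(x)\ge nk/V_k=(\rho-o(1))n$. Apply Theorem 2.1(b) and (1) with $\delta=n^{-1/3}$. For all $t\le(1-2\delta)T(x)$, every assignment to sampled bins has maximum load at least $\varepsilon\delta T(x)-C\ell/\delta\ge\sqrt n$. ∎

## 3 Forgetting the Start

In this section we assume *common tie-breaking*: all balls of a round use the same ranking of the bins. A ball then joins the $i$-th fullest bin with probability $p_i$. As in [4], the state is the non-increasingly sorted load vector. One round is the map
$$w\mapsto\operatorname{sort}\big((w-1)^++A\big).\tag{8}$$
Here $A$ is a sum of $n$ independent vectors, each equal to the unit vector $e_i$ with probability $\lambda p_i$ and to $0$ with probability $\varepsilon$.

Every state leads to the empty state, which has a self-loop. So the class of the empty state is the only closed communicating class, and it is aperiodic. Started empty, the chain lies in the finite set of legitimate states with probability at least $1-n^{-2}$ at every time, by Theorem 2.1(a). Therefore this class is positive recurrent. The unique stationary distribution $\pi$ gives the legitimate states probability at least $1-n^{-2}$.

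**Theorem 3.1 (Mixing).** *Assume common tie-breaking and $\varepsilon\ge e^{-n^{1/5}}$. There is a constant $C''$ such that, for every start $x$,*
$$\|\mathcal L(X(t))-\pi\|_{\rm TV}\ \begin{cases}\ge1-1/n&\text{if }t\le T(x)-C''\Delta(x),\\ \le1/n&\text{if }t\ge T(x)+C''\Delta(x).\end{cases}$$

Thus there is cutoff at $T(x)$ whenever $T(x)\gg\ell/\varepsilon$. Starts with maximum load $O(\ell)$ mix in $O(\ell/\varepsilon)$ rounds. This order is attained by a flat start whose height is a large constant times $\ell$. We do not claim that the window $\Delta(x)$ is optimal for each $x$.

The assumptions of Theorem 3.1 remain in force from here on. In particular, $\ell\le2n^{1/5}$. We couple all copies of the chain by using the same vectors $A$. The map (8) is monotone in $w$ and in $A$, and it does not increase $\ell_1$ distances in either argument.

**Lemma 3.2 (Coalescence).** *There is $t_1=O(\ell/\varepsilon)$ such that, with probability at least $1-2n^{-2}$, all copies started in legitimate states agree at time $t_1$.*

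**Analysis Overview.** Two copies that differ by one ball merge once the bin holding the surplus runs empty in the smaller copy. That bin may receive up to $d$ balls per round in expectation. Let
$$\Lambda(s):=s-d(1-e^{-s}),$$
and let $\theta\in(3/2,d)$ be the positive root of this convex function. A descent from level $H$ to zero should take about $e^{\theta H}$ rounds. So we must show that most bins lie below $\theta^{-1}\ln(1/\varepsilon)+O(1)$. Any larger constant in front of the logarithm would cost a power of $1/\varepsilon$.

Let $W(t)$ be the copy started with $\lfloor B\ell\rfloor$ balls in every bin. It dominates all copies with legitimate starts. We use $\Phi$, $\alpha$, and $\gamma$ with $\delta=1$, so $\alpha$ and $\gamma$ are now constants.

### 3.1 Bounding the Spread

Put $C_1=10e^{2\alpha}/\alpha$. Call $w$ *concentrated* if, for every $y\ge0$, the fraction of bins with $|w_i-\bar w|\ge y$ is at most $C_1e^{-\alpha y}+2/\ell$.

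**Lemma 3.3.** *With probability at least $1-n^{-3}$, $W(t)$ is concentrated for all $t\le e^{2\ell}$.*

*Proof.* Lemma 2.4 with $r=0$ and $z=(W(t)-1)^+$ gives
$$\mathbb E[\Phi(W(t+1))\mid W(t)]\le(1-\gamma)\Phi(W(t))+4\gamma .$$
Hence $\mathbb E\,\Phi(W(t))\le4$. With probability at least $1-4e^{-4\ell}$, we have $\Phi(W(t))\le e^{6\ell}$ for all $t\le e^{2\ell}$.

Let $s=\lceil6\ell/\gamma\rceil$. Fix $t$ and condition on a value of $W((t-s)^+)$ with potential at most $e^{6\ell}$. Then $\mathbb E\,\Phi(W(t))\le5$. For integers $j\ge0$ define
$$G_j(w):=\frac1n\sum_i(|w_i-\bar w|-j)^+ .$$
The potential $\Phi(w)$ is the product of the two averages $\frac1n\sum_ie^{\pm\alpha(w_i-\bar w)}$, and each is at least $1$ by Jensen's inequality. Since $y^+\le e^{\alpha y}/\alpha$, we get $G_j\le\frac2\alpha e^{-\alpha j}\Phi$. So $\mathbb E\,G_j(W(t))\le\frac{10}\alpha e^{-\alpha j}$.

Under the conditioning, $W(t)$ is a function of at most $ns$ independent generator outcomes. Changing one outcome moves $W(t)$ by at most $2$ in $\ell_1$, and thus changes $G_j$ by at most $4/n$. By Theorem A.2,
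$$\Pr\big[G_j(W(t))>\tfrac{10}\alpha e^{-\alpha j}+1/\ell\big]\le e^{-n/(8s\ell^2)}=e^{-\Omega(\ell^2)} .$$
Take a union bound over $t\le e^{2\ell}$ and $j\le\lceil\ell\rceil$. For larger $j$, use $G_j\le G_{\lceil\ell\rceil}\le2/\ell$.

For $y\ge1$, the fraction of bins at distance at least $y$ from the average is at most $G_{\lfloor y\rfloor-1}$, which gives the required bound. For $y<1$ that bound exceeds $1$. ∎

### 3.2 Bounding the Level

**Lemma 3.4.** *There are $H>0$ with $\theta H\le\ln(1/\varepsilon)+O(1)$ and $t_0=O(\ell/\varepsilon)$ such that the following holds with probability at least $1-2n^{-3}$. For all $t\in[t_0,e^{2\ell}]$, at most $n/(2d)$ bins of $W(t)$ have load above $H$.*

The total load can grow only when bins are empty. The next claim, proved in Appendix B, provides a weight that drops whenever this happens.

**Claim 3.5.** *There are constants $\varepsilon_0>0$, $R>1$, and $g\in(0,1)$ with the following property. For $\varepsilon\le\varepsilon_0$ there are $h>0$ with $\theta h\le\ln(1/\varepsilon)+O(1)$ and a decreasing $\psi:\mathbb N_0\to[1,R]$ such that, for all concentrated $w$ with $\bar w\ge h$ and all $i$,*
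$$\frac{\mathbb E\,\psi((w_i-1)^++A_i)}{\psi(w_i)}\le\begin{cases}e^{g\varepsilon/4}&\text{if }w_i>0,\\ e^{-g}&\text{if }w_i=0.\end{cases}$$

*Proof of Lemma 3.4.* We may assume $\varepsilon\le\varepsilon_0$. Otherwise, $W$ is dominated by the corresponding process with arrival rate $1-\varepsilon_0$. For that process the lemma gives $H=O(1)$, $t_0=O(\ln n)$, and a longer time horizon.

Call $w$ *high* if it is concentrated and $\bar w\ge h$. Define
$$\Gamma(w):=\Big(e^{gn\bar w}\prod_i\psi(w_i)\Big)^{1/2},\qquad\text{so that}\qquad e^{gn\bar w/2}\le\Gamma(w)\le R^{n/2}e^{gn\bar w/2}.$$
Let $w$ be high with $Z$ empty bins, and let $w'$ be the next state. By Claim 3.5 and Theorem A.3,
$$\mathbb E\prod_i\psi(w_i')\le e^{g\varepsilon n/4-gZ}\prod_i\psi(w_i).$$
The total load changes by $Z-U$ with $U\sim\mathrm{Bin}(n,\varepsilon)$. As $1-e^{-g}\ge g/2$,
$$\mathbb E\,e^{gn\bar w'}\le e^{gZ-g\varepsilon n/2}\,e^{gn\bar w}.$$
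The terms $gZ$ cancel in the Cauchy–Schwarz inequality, which gives $\mathbb E\,\Gamma(w')\le e^{-g\varepsilon n/8}\,\Gamma(w)$.

Put $D_1=1+(2+\ln R)/g$ and $t_0=\lceil4B\ell/\varepsilon\rceil$. Let $E_{s,t}$ be the event that $W(s),\dots,W(t)$ are all high and $\bar W(t)>h+D_1$. Iterating the drift bound and applying Markov's inequality,
$$\Pr[E_{s,t}\mid W(s)]\le R^{n/2}\exp\Big(\frac{gn}2\big(\bar W(s)-h-D_1\big)-\frac{g\varepsilon n}8(t-s)\Big).$$
This is at most $e^{-n}$ in two cases: when $\bar W(s)\le h+1$, and when $s=0$ and $t\ge t_0$.

Suppose that all states up to time $e^{2\ell}$ are concentrated and that $\bar W(t)>h+D_1$ for some $t\in[t_0,e^{2\ell}]$. Take the least $s$ for which $E_{s,t}$ holds. The average rises by at most $1$ per round, so one of the two cases applies. A union bound over $(s,t)$ shows that this has probability $O(e^{4\ell-n})\le n^{-3}$.

Finally, let $H=h+D_1+\alpha^{-1}\ln(4dC_1)$. In a concentrated state with average at most $h+D_1$, the fraction of bins above $H$ is at most $1/(4d)+2/\ell\le1/(2d)$. ∎

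### 3.3 Mixing – Proof of Theorem 3.1

The last ingredient is a potential for the surplus ball. It is also constructed in Appendix B.

**Claim 3.6.** *Let $H$ be as in Lemma 3.4. There are $\sigma=\Omega(\varepsilon)$ and a function $f$ on $\mathbb N_0$ with $1\le f(k)\le4e^k$ such that the following holds. Let $k\ge1$ and $a\sim\mathrm{Bin}(n,\mu/n)$, where $\mu\le d$ if $k\le H$ and $\mu\le1/2$ if $k>H$. Then $\mathbb E f(k-1+a)\le(1-\sigma)f(k)$.*

*Proof of Lemma 3.2.* Join the empty state to $W(0)$ by a chain of sorted states, adding one ball at a time. By monotonicity, it suffices that each of the at most $nB\ell$ consecutive pairs of copies merges.

Consider such a pair $Y\le Y'$. Until they merge, $Y'=Y+e_i$ for some rank $i$. Let $J=Y_i$. If $J=0$, the copies merge in the next round. If $J\ge1$, the next two multisets of loads differ only in that one value $J-1+A_i$ is increased by one. So the next value of $J$ is $J-1+A_i$.

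The mean of $A_i$ is always at most $d$. Suppose that $J>H$ and that at most $n/(2d)$ bins of $W$ exceed $H$. Then $W_i\ge Y_i>H$, so $i\le n/(2d)$. In this case the mean of $A_i$ is at most $d(i/n)^{d-1}\le1/2$. Thus Claim 3.6 applies from time $t_0$ on, as long as $J\ge1$ and the property in Lemma 3.4 has not failed.

By Theorem 2.1(a), $\max W(t_0)\le2B\ell$ with probability at least $1-n^{-2}$. Let $\mathcal G$ be the intersection of this event with that of Lemma 3.4. Follow $f(J)$ from time $t_0$, and replace it by $0$ once the copies merge or $\mathcal G$ is seen to fail. Its expectation shrinks by a factor $1-\sigma$ per round. For $t_0+u\le e^{2\ell}$ we obtain
$$\Pr[\mathcal G\text{ and }Y(t_0+u)\ne Y'(t_0+u)]\le4e^{2B\ell}(1-\sigma)^u .$$
A suitable $u=O(\ell/\varepsilon)$ makes the sum over all pairs at most $n^{-3}$. For large $n$, the time $t_1=t_0+u$ is indeed at most $e^{2\ell}=(n/\varepsilon)^2$. The total failure probability is at most $n^{-2}+3n^{-3}\le2n^{-2}$. ∎

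*Proof of Theorem 3.1.* For $t\le T(x)-C'\Delta(x)$, the legitimate states have probability at most $n^{-2}$ under $\mathcal L(X(t))$, by Theorem 2.2. Under $\pi$ they have probability at least $1-n^{-2}$. This gives the lower bound.

Let $t\ge T(x)+C'\Delta(x)+t_1$, and couple $X$ with a stationary copy. Both are legitimate at time $t-t_1$ with probability at least $1-3n^{-2}$. By Lemma 3.2, they differ at time $t$ with probability at most $5n^{-2}\le1/n$. Since $t_1=O(\Delta(x))$, the theorem follows. ∎

## A Auxiliary Results

**Theorem A.1 (Ville's inequality).** *If $(Y_t)$ is a non-negative supermartingale and $u>0$, then $\Pr[\sup_tY_t\ge u]\le\mathbb E[Y_0]/u$.*

**Theorem A.2 ([16]).** *Let $Y$ be a function of $m$ independent variables that changes by at most $c$ when one variable is changed. Then $\Pr[Y\ge\mathbb EY+u]\le e^{-2u^2/(mc^2)}$ for $u>0$.*

**Theorem A.3 ([9]).** *Let $A_1,\dots,A_n$ be distinct coordinates of a multinomial vector, and let $f_1,\dots,f_n$ be non-negative and non-increasing. Then $\mathbb E\prod_if_i(A_i)\le\prod_i\mathbb Ef_i(A_i)$.*

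**Theorem A.4 ([11]).** *A binomial variable $U$ satisfies $\Pr[U\le\lceil\mathbb EU\rceil]\ge1/2$.*

## B Missing Proofs for Section 3

Let $c_0=-2\Lambda(\theta/2)/\theta$, which lies in $(0,1)$ because $\Lambda'<1$. By convexity,
$$\Lambda(s)\le-c_0(\theta-s)\ \text{ for }s\in[\theta/2,\theta],\qquad\Lambda(s)\ge c_0(s-\theta)\ \text{ for }s\ge\theta.\tag{9}$$
For $a\sim\mathrm{Bin}(n,\mu/n)$ with $\mu\le d$, and for $s\ge0$,
$$\mathbb Ee^{-s(a-1)}=e^s\Big(1-\frac\mu n(1-e^{-s})\Big)^n\le e^{\Lambda(s)+d-\mu}.\tag{10}$$

*Proof of Claim 3.5.* Let $\zeta=d\varepsilon+2d^2/\ell$ and $s=\theta-\zeta/c_0$. For small $\varepsilon_0$ and large $n$ we have $s-\alpha\ge\theta/2$. Define positive constants $D,R_0,C_2,g$ by
$$d^2C_1e^{-\alpha D}=\frac{c_0\alpha}2,\qquad R_0=\frac{2d^2C_1}{1-e^{-c_0\alpha/2}},\qquad C_2=(1+R_0)e^{\theta(D+1)},\qquad e^{-g}=\frac{1+e^{-\theta/2}}2 .$$
Define $h$ by $C_2e^{-sh}=g\varepsilon/4$. Then $h\ge D$ and $h=O(1+\ln(1/\varepsilon))$, so $\zeta h=O(1)$. Therefore $\theta h=sh+\zeta h/c_0=\ln(1/\varepsilon)+O(1)$.

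Set $\psi=1+\chi$ and $R=2+R_0$, where
$$\chi(k):=e^{-sk}+R_0e^{-\alpha h}e^{-(s-\alpha)k}\qquad(k\in\mathbb R).$$
Consider the bin of rank $i$, with load $k=w_i$.

*Case $k\le h-D$.* The $n-i+1$ bins of rank at least $i$ lie at least $h-k$ below the average. Since $w$ is concentrated, $(n-i+1)/n\le C_1e^{-\alpha(h-k)}+2/\ell$. The mean $\mu$ of $A_i$ therefore satisfies
$$d-\mu\le d-\lambda d\Big(\frac{i-1}n\Big)^{d-1}\le d\varepsilon+d^2\,\frac{n-i+1}n\le\zeta+\kappa,$$
where $\kappa:=d^2C_1e^{-\alpha(h-k)}\le c_0\alpha/2$. By (9) and (10),
$$\mathbb Ee^{-s(A_i-1)}\le e^\kappa\le1+2\kappa,\qquad\mathbb Ee^{-(s-\alpha)(A_i-1)}\le e^{-c_0\alpha/2}.$$
Hence
$$\mathbb E\chi(k-1+A_i)-\chi(k)\le e^{-sk}\Big(2\kappa-R_0e^{-\alpha(h-k)}(1-e^{-c_0\alpha/2})\Big)=0.\tag{11}$$

*Case $k>h-D$.* Here $\chi(k-1+A_i)\le\chi(h-D-1)\le C_2e^{-sh}=g\varepsilon/4$.

For $k\ge1$, both cases give $\mathbb E\psi(k-1+A_i)\le\psi(k)+g\varepsilon/4\le e^{g\varepsilon/4}\psi(k)$.

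For $k=0$ the new load is $A_i$. We have $\chi(A_i)\le e^{-\theta/2}\chi(A_i-1)$, so (11) gives $\mathbb E\chi(A_i)\le e^{-\theta/2}\chi(0)$. As $\chi(0)\ge1$, it follows that $\mathbb E\psi(A_i)\le e^{-g}\psi(0)$. ∎

*Proof of Claim 3.6.* Now let $s=\theta+1/\ell\le\theta+1$. Since $H=O(\ell)$, we have $e^{-sH}=\Omega(\varepsilon)$. Define the constants
$$R_1=\frac{e^{2d}+1}{1-e^{\Lambda(\theta/2)}},\qquad Q=20R_1e^{\theta/2},\qquad c=Q^{-\theta-2},$$
and the functions
$$F(y)=-e^{-sy}+ce^y+cR_1e^{-\theta y/2},\qquad f(k)=2+e^{-sH}F(k-H).$$
Since $cR_1\le1$, we have $1\le f(k)\le4\max\{1,e^{k-H}\}$ for $k\ge0$. By distinguishing whether $e^y\ge Q$, we also get
$$e^{-sy}+ce^y\ge cQ\qquad\text{for }y\ge0.\tag{12}$$

The function $F$ is non-decreasing. For $y\ge0$ this follows from (12) and $Q\ge R_1\theta/2$. For $y\le0$ it follows from $se^{-sy}\ge\theta e^{-\theta y/2}$. So it suffices to treat the largest permitted $\mu$. Write $y=k-H$.

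*Case $y\le0$ and $\mu=d$.* Using $\ln(1-u)\ge-u-u^2$ for $0\le u\le1/2$, and then (9),
$$\mathbb Ee^{-s(a-1)}\ge e^{\Lambda(s)-d^2/n}\ge e^{c_0/\ell-d^2/n}\ge1 .$$
So the first term of $F$ does not grow in expectation. The second grows by at most $ce^{2d}$. By (10), the third drops by at least $cR_1(1-e^{\Lambda(\theta/2)})=c(e^{2d}+1)$. The expected change of $F$ is thus at most $-c$.

*Case $y>0$ and $\mu=1/2$.* Jensen's inequality gives $\mathbb Ee^{-s(a-1)}\ge e^{s/2}\ge3/2$. Also $\mathbb Ee^{a-1}\le e^{(e-1)/2-1}\le9/10$. The third term of $F$ grows by at most $cR_1e^{\theta/2}=cQ/20$. By (12), the expected change of $F$ is at most
$$-\frac{e^{-sy}}2-\frac{ce^y}{10}+\frac{cQ}{20}\le-\frac{ce^y}{20}.$$

In both cases $\mathbb Ef(k-1+a)-f(k)\le-\frac c{20}e^{-sH}\max\{1,e^y\}$. The claim follows with $\sigma=ce^{-sH}/80$. ∎
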